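\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem*{defn*}{Definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Coalitional game with opinion exchange:\\ a short proof of efficiency and stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the coalitional game of Jiang, Roozbehani and Dahleh, players exchange opinions about a normalized payoff function over a consensus network, and may lie to raise their Shapley values. Suppose that every player has positive influence and a risk aversion proportional to that influence. Those authors state that there is then a Nash equilibrium at which the average opinion does not drift. They also state that opinions converge at this equilibrium, and that the limiting Bayesian core is non-empty if the initial opinions are strictly supermodular and the risk aversion is large. This paper gives a short, self-contained proof of both theorems. The main step is a translation of the opinions that turns equilibrium play into truth-telling. No eigenvalues, matrix series or continuity of the core are needed, and the limiting opinions and a sufficient level of risk aversion are obtained explicitly.
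\end{abstract}

\section{Introduction}

Coalitional games are a standard tool for sharing gains in multi-agent systems, with uses ranging from task allocation \cite{shehory} to smart grids \cite{saad}. Their two main solution concepts, the core and the Shapley value, are computed from a single payoff function. A different theory is needed when the players disagree about that function.

Several models of such disagreement are available. One paper \cite{chalkiadakis} gives the players private beliefs and defines a Bayesian core. Another \cite{ieong} studies contracts under a common prior; see \cite{grabisch} for a survey. In these formulations the players do not manipulate a consensus process. Such manipulation is studied in \cite{jalan,ebrahimi}, where the players care about the resulting opinions rather than about a coalitional payoff.

Jiang, Roozbehani and Dahleh \cite{jrd} joined the two subjects (see also the thesis \cite{thesis}). Their players average opinions as in DeGroot's model \cite{degroot}, pay a cost for lying, and receive the Shapley value of the final average opinion. The paper has two theorems, both assuming that risk aversion is proportional to positive influence weights. The first gives an equilibrium that preserves the average opinion. The second gives convergence at that equilibrium and, for strictly supermodular initial opinions and large risk aversion, a non-empty Bayesian core. We know of no later proof of either.

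In \cite{jrd}, the first theorem comes from a reduction to one-step games and a singular system of first-order conditions. For the second, the update matrix is diagonalized, a matrix geometric series is summed, and two limits are taken. Two further facts are then invoked without proof: the Shapley value is interior to the core, and the core varies continuously. The diagonalization is not always possible (Remark~\ref{rem:jordan}).

The present proof rests on three observations. First, the terms linear in a player's deviation cancel, leaving a sum of squares. Second, constant lies with zero average disappear after a translation of the opinions. Third, all limiting opinions lie below one supermodular function, so any point of its core is stable for everyone. The first observation shortens the original argument, and the other two replace it.

The model, the equilibrium strategy and the averaging identity \eqref{eq:mean} are from \cite{jrd}, and the tools are classical. The translation solves the Poisson equation of a Markov chain \cite{kemeny}, and removing constant offsets in this way is familiar in formation control \cite{olfati}. Raising all proper coalition values by one constant is the device behind the strong $\varepsilon$-core \cite{shubik}. Passing to the core of an upper bound appears in robust coalitional games \cite{bauso}. Our contribution is to combine these tools into a short proof.

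Section II sets up the models and proves the two textbook facts that we use: Proposition~\ref{prop:core} on supermodular games and Proposition~\ref{prop:truth} on truthful consensus. Section III introduces strategic players and proves efficiency in Theorem~\ref{thm:eff} and stability in Theorem~\ref{thm:stable}. Section IV concludes.

\section{Coalitional games and opinion consensus models}

\subsection{Notations and definitions}

The players form the set $N=\{1,\dots,n\}$, with $n\ge2$. As in \cite[Sec.~III-B]{jrd}, every payoff function $f:2^N\to\mathbb{R}$ is normalized by $f(\emptyset)=0$ and $f(N)=1$. We identify $f$ with the vector in $\mathbb{R}^m$, $m=2^n-2$, of its values on the non-empty proper coalitions. The Euclidean norm is $\|\cdot\|$, and $\mathbf{1}\in\mathbb{R}^n$ is the all-ones vector.

\begin{defn*}[Supermodularity]
Let $\delta(f)$ be the minimum of
\begin{equation}
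f(Y\cup\{j\})-f(Y)-f(X\cup\{j\})+f(X)\label{eq:gap}
\end{equation}
over $j\in N$ and $X\subsetneq Y\subseteq N\setminus\{j\}$. We call $f$ supermodular if $\delta(f)\ge0$, and strictly supermodular if $\delta(f)>0$.
\end{defn*}

Since \eqref{eq:gap} is linear in $f$, a weighted average of strictly supermodular functions is strictly supermodular.

\subsection{Coalitional game}

For an allocation $g\in\mathbb{R}^n$, write $g(C)=\sum_{j\in C}g_j$. The core of $f$ consists of the allocations with $g(N)=1$ and $g(C)\ge f(C)$ for all $C\subseteq N$.

Given an ordering of the players, let $P_j$ be the set of those who precede $j$. The marginal vector of the ordering is $g_j=f(P_j\cup\{j\})-f(P_j)$. The Shapley value $\phi(f)$ is the average of the $n!$ marginal vectors. It is affine in $f$, and its entries always sum to $1$. Hence there are fixed vectors $d_i\in\mathbb{R}^m$ with
\[
\phi_i(f)=\tfrac1n+d_i^\top f,\qquad \textstyle\sum_i d_i=0.
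\]

\begin{defn}
The Bayesian core of opinions $v_1,\dots,v_n$ is the set of allocations $g$ such that, for every player $i$, $g(N)\le v_i(N)$ and $g(C)\ge v_i(C)$ for all $C\subsetneq N$.
\end{defn}

\begin{prop}[Shapley \cite{shapley}]\label{prop:core}
If $f$ is supermodular, then $\phi(f)$ is in the core of $f$.
\end{prop}

\begin{proof}
For any marginal vector $g$, supermodularity and telescoping give
\[
g(C)\ge\sum_{j\in C}\bigl[f((P_j\cap C)\cup\{j\})-f(P_j\cap C)\bigr]=f(C),
\]
with equality for $C=N$. Now average over the orderings.
\end{proof}

\subsection{Opinion consensus}

The network is a row-stochastic matrix $W=[w_{ij}]$ satisfying
\begin{equation}
\lim_{k\to\infty}W^k=\mathbf{1}t^\top,\qquad t_i>0\text{ for all }i.\label{eq:W}
\end{equation}
It follows that $\sum_it_i=1$ and $t^\top W=t^\top$. The weight $t_i$ is the influence of player $i$. Its positivity is implicit in \cite{jrd}, where $t_i$ appears in denominators.

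In round $k=0,1,\dots$, player $i$ holds an opinion $v_i[k]\in\mathbb{R}^m$ and reports $v_i[k]+u_i[k]$, where $u_i[k]\in\mathbb{R}^m$ is the lie. For a trust parameter $\theta\in(0,1)$, the opinions follow
\begin{equation}
v_i[k+1]=(1-\theta)v_i[k]+\theta\sum_jw_{ij}\bigl(v_j[k]+u_j[k]\bigr).\label{eq:dyn}
\end{equation}
A hat denotes the weighted average, so that $\hat v[k]=\sum_it_iv_i[k]$ and $\hat u[k]=\sum_it_iu_i[k]$. Without lies, each coordinate of the opinions is updated by the matrix $M=(1-\theta)I+\theta W$.

\begin{prop}\label{prop:truth}
Under \eqref{eq:W}, $M^k\to\mathbf{1}t^\top$.
\end{prop}

\begin{proof}
We have $M^k=\sum_{l=0}^k\binom kl\theta^l(1-\theta)^{k-l}W^l$. The weights are non-negative and sum to $1$, and for each fixed $l$ the weight of $W^l$ tends to $0$. So these averages have the same limit as $W^l$.
\end{proof}

\section{System dynamics with strategic players}

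\subsection{Rational and risk-averse players}

After $K$ rounds, which we number $0,\dots,K-1$, player $i$ is paid $\phi_i(\hat v[K])$. In each round the variance of the lies,
\[
\operatorname{var}[k]=\sum_jt_j\|u_j[k]\|^2-\|\hat u[k]\|^2,
\]
is charged to player $i$ at a rate $p_i>0$, that player's risk aversion. Thus player $i$ minimizes
\begin{equation}
J_i=p_i\sum_{k=0}^{K-1}\operatorname{var}[k]-d_i^\top\hat v[K].\label{eq:cost}
\end{equation}

\begin{defn}
The game is efficient if it has a Nash equilibrium along which $\hat v[k]$ is constant.
\end{defn}

\begin{thm}[{\cite[Thm.~1]{jrd}}]\label{thm:eff}
Assume \eqref{eq:W}, and let $p_i=p_ot_i$ for all $i$, with $p_o>0$. For every horizon $K$ and all initial opinions, the constant lies
\begin{equation}
u_i[k]=u_i^*:=\frac{\theta d_i}{2p_i}\label{eq:ustar}
\end{equation}
form a Nash equilibrium along which $\hat v[k]=\hat v[0]$. In particular, the game is efficient.
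\end{thm}

\begin{proof}
Averaging \eqref{eq:dyn} and using $t^\top W=t^\top$ gives
\begin{equation}
\hat v[k+1]=\hat v[k]+\theta\hat u[k].\label{eq:mean}
\end{equation}
The lies \eqref{eq:ustar} have average $\frac{\theta}{2p_o}\sum_id_i=0$, so they keep $\hat v[k]$ constant.

Let player $i$ alone deviate, to $u_i^*+h_k$ in round $k$. Then $\hat u[k]=t_ih_k$, so $\operatorname{var}[k]$ changes by
\[
2t_i\,h_k^\top u_i^*+t_i(1-t_i)\|h_k\|^2 .
\]
By \eqref{eq:mean}, round $k$ changes the payment to $i$ by $\theta t_i\,h_k^\top d_i=2p_it_i\,h_k^\top u_i^*$. The linear terms cancel in \eqref{eq:cost}, and $J_i$ changes by
\[
p_it_i(1-t_i)\sum_{k=0}^{K-1}\|h_k\|^2\ge0.\qedhere
\]
\end{proof}

\begin{rem}
The computation holds for every realized sequence $h_k$, so it covers random and history-dependent deviations. There are other equilibria: adding one fixed vector to all the lies preserves the variance and shifts each $J_i$ by a constant, but it makes $\hat v[k]$ drift. As in \cite{jrd}, the next theorem concerns the equilibrium \eqref{eq:ustar}.
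\end{rem}

\subsection{Existence of stable coalition}

The strategy \eqref{eq:ustar} does not depend on $K$, so it can be played indefinitely. The following statement contains \cite[Thm.~2]{jrd}.

\begin{thm}\label{thm:stable}
Assume \eqref{eq:W}, let $p_i=p_ot_i$ for all $i$ with $p_o>0$, and let the players use \eqref{eq:ustar} in every round.

1. There are vectors $z_i\in\mathbb{R}^m$, depending only on $W$ and $\theta$, such that for all initial opinions
\begin{equation}
v_i[\infty]:=\lim_{k\to\infty}v_i[k]=\hat v[0]+z_i/p_o.\label{eq:limit}
\end{equation}

2. Suppose that $\hat v[0]$ is strictly supermodular, as it is when every $v_i[0]$ is. Put $\varepsilon=\delta(\hat v[0])/2$. If
\begin{equation}
p_o\ge\frac1\varepsilon\,\max_{i\in N,\ \emptyset\ne C\subsetneq N}z_i(C),\label{eq:threshold}
\end{equation}
then the Bayesian core of $v_1[\infty],\dots,v_n[\infty]$ is non-empty and contains $\phi(\hat v[0])$.
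\end{thm}

\begin{proof}
1. Fix a non-empty proper coalition $C$. Let $y[k]\in\mathbb{R}^n$ list the players' opinions of $C$, and let $a_i=\theta d_i(C)/(2t_i)$. Then \eqref{eq:dyn} reads
\[
y[k+1]=(1-\theta)y[k]+\theta W\bigl(y[k]+a/p_o\bigr),
\]
and $a$ lies in the $W$-invariant subspace $H=\{x:t^\top x=0\}$. If $x\in H$ and $x=Wx$, then $x=W^kx\to\mathbf{1}t^\top x=0$. So $I-W$ is injective on $H$, hence bijective on $H$, and there is a unique $z\in H$ with
\begin{equation}
z=W(z+a).\label{eq:poisson}
\end{equation}
This says that $z/p_o$ is a fixed point of the recursion for $y[k]$. The translated opinions $y[k]-z/p_o$ therefore follow the truthful dynamics, and Proposition~\ref{prop:truth} gives
\[
y[k]-z/p_o=M^k\bigl(y[0]-z/p_o\bigr)\longrightarrow\mathbf{1}t^\top y[0].
\]
This is \eqref{eq:limit}, with $z_i(C)$ the $i$-th entry of $z$.

2. Form $f$ by adding $\varepsilon$ to $\hat v[0]$ on every non-empty proper coalition. Each expression \eqref{eq:gap} drops by at most $2\varepsilon$, so $f$ is supermodular. By \eqref{eq:limit} and \eqref{eq:threshold}, $v_i[\infty]\le f$ for every $i$, with equality at $N$. Hence the Bayesian core contains the core of $f$, which contains $\phi(f)$ by Proposition~\ref{prop:core}.

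Finally, passing from $\hat v[0]$ to $f$ moves $\varepsilon$ from the last player to the first in each marginal vector. These transfers cancel on average, so $\phi(f)=\phi(\hat v[0])$.
\end{proof}

\begin{rem}\label{rem:jordan}
The proof applies to every network satisfying \eqref{eq:W}, diagonalizable or not. For example,
\[
W=\frac12\begin{bmatrix}1&1&0\\1&0&1\\1&0&1\end{bmatrix}
\]
satisfies $W^2=\mathbf{1}t^\top$ with $t^\top=(\frac12,\frac14,\frac14)$. Since $W^3=W^2\ne W$, neither $W$ nor $M$ is diagonalizable, and the decomposition used in \cite{jrd} does not exist. Equation \eqref{eq:poisson} is nevertheless solved by $z=Wa$.
\end{rem}

\section{Conclusions and Future work}

When risk aversion is proportional to positive influence weights, play at the equilibrium \eqref{eq:ustar} is truthful consensus in translated coordinates. The translation has zero average and is of order $1/p_o$. For a strictly supermodular average opinion, the Shapley value of that opinion is stable once the translation is at most half the supermodularity gap. Together with the direct verification of the equilibrium, this proves both theorems of \cite{jrd}.

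The network enters the threshold \eqref{eq:threshold} only through the average opinion and the solution of \eqref{eq:poisson}. That equation is thus a natural starting point for the question, raised in \cite{jrd}, of how the outcome depends on the communication topology.

\end{document}
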